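# THE COMPLEXITY OF COORDINATING STRATIFIED SIMPLE RANDOM SAMPLES

Claude

*Autonomous unpublished manuscript*

**Exact optimization is PSPACE-complete for two surveys, and avoiding overlap is EXP-complete for 151**

## ABSTRACT

Optimal sample coordination is a transportation problem whose marginals are the survey designs. For two surveys with a common stratification and simple random sampling without replacement (SRSWOR), a greedy rule solves it. We determine its worst-case complexity when frames and stratifications are arbitrary and every stratified SRSWOR design, including independence between strata, must be preserved exactly.

For two surveys, computing the exact maximum or minimum expected overlap is PSPACE-complete under Turing reductions. Unless ZPP = PSPACE, no algorithm updates every old sample optimally in expected polynomial time. For any fixed number $k\ge151$ of surveys, deciding whether overlap can be avoided is EXP-complete. This problem therefore has no polynomial-time algorithm, with no unproved hypothesis. For such $k$, it is also NP-hard to distinguish zero overlap from an expected overlap proportional to the population size.

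## 1. INTRODUCTION

This article asks whether the samples of stratified business surveys can be coordinated optimally in reasonable time. An agency wants large overlap when it redesigns a survey, since first contacts are expensive. It wants small overlap between different surveys, to limit response burden. In both cases each survey should keep its design, so that the usual estimators and variance formulas remain valid.

The subject begins with Keyfitz (1951). Raj (1956) and Causey, Cox and Ernst (1985) treated it by linear programming, with one variable for each pair of possible samples. This program is exponentially large, and much later work has sought to shrink or avoid it; see Aragon and Pathak (1990) and the review by Ernst (1999).

Mach, Reiss and Şchiopu-Kratina (2005) succeeded for two SRSWOR designs whose strata differ only by births and deaths. They grouped samples by symmetry and solved the reduced problem with the Northwest Corner Rule (NWCR). They left two directions open: maximizing overlap after units are reclassified, and minimizing overlap among more than two surveys. For the second, they suggested a linear program on groups of samples.

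We show that both directions meet a computational barrier. With reclassification, the exact two-survey problem is as hard as any problem solvable in polynomial memory (Theorem 1). With 151 surveys, deciding whether the samples can be disjoint is as hard as any problem solvable in exponential time (Theorem 2). In particular, no efficient procedure can reduce the general problem to a linear program of polynomial size.

For two surveys, we obtain a formula for the optimum when the sampling fractions are small enough. The formula involves a game in which units are deleted one at a time, and suitable strata make this game hard. For many surveys, we encode a computation in the dependence between the samples, while each sample alone remains a stratified SRSWOR.

Section 2 states the problem and gives upper bounds. Section 3 treats two surveys and Section 4 treats many. Section 5 compares the results with earlier work and describes their limits. Three technical proofs are in the Appendix.

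## 2. THE TRANSPORTATION PROBLEM FOR $k$ SURVEYS

The population consists of $N$ units, listed explicitly in the input. A *design* consists of disjoint strata and a sample size for each. An SRSWOR is drawn independently in every stratum. The union of the strata is the *frame*, which may differ between surveys. The sample of survey $j$ is thus uniform on a set $S_j$ of possible samples.

A coordination of $k$ surveys is a solution to

$$\text{(TP)}\qquad x(s_1,\dots,s_k)\ge0,\qquad \sum_{(s_1,\dots,s_k):\,s_j=s}x(s_1,\dots,s_k)=\frac1{|S_j|}\quad(1\le j\le k,\ s\in S_j).$$

The *overlap* is $o(s_1,\dots,s_k)=\sum_{i<j}|s_i\cap s_j|$. Its expectation is zero exactly when the samples are pairwise disjoint with probability one.

An *optimal sequential selection algorithm* receives two designs and a sample $s\in S_1$, and returns a random $s'\in S_2$. When $s$ follows the first design, the law of $(s,s')$ must be an optimal solution to (TP).

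PSPACE and EXP are the classes of problems decidable in polynomial space and in time $2^{\mathrm{poly}}$. ZPP is the class decidable without error in expected polynomial time. We call a computational problem PSPACE-complete under Turing reductions if it is solvable in polynomial space and an oracle for it decides every PSPACE problem in polynomial time.

**Remark 1:** For two surveys, maximization and minimization are equivalent. The complement $\bar s'$ of $s'$ in its frame is again a stratified SRSWOR, and $o(s,s')+o(s,\bar s')$ depends only on $s$. This converts both optimal values and sequential selection algorithms.

**Proposition 1:** (a) For $k=2$, the maximum and minimum expected overlap can be computed in polynomial space.

(b) For fixed $k$, they can be computed in time $2^{O(N)}$.

The proof is in the Appendix.

## 3. MAXIMIZING THE EXPECTED OVERLAP OF TWO SURVEYS

### 3.1 Notation and Definitions

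Let $C$ be the set of units common to the two frames, and let $M=|C|$. For an old sample $s$ and a new sample $s'$, put $X=s\cap C$ and $Y=s'\cap C$. Denote their laws by $\mu$ and $\nu$, and put $w=\mu-\nu$.

The overlap is $|X\cap Y|$. Any joint law of $(X,Y)$ with these marginals extends to a solution of (TP), by drawing $s$ given $X$ and $s'$ given $Y$. We may therefore work with $X$ and $Y$.

**Definition 1:** The pair $(\mu,\nu)$ is *steep* if
$$|w(T)|>\sum_{T\subsetneq T'\subseteq C}|w(T')|\qquad\text{for every nonempty }T\subseteq C.$$
We then call $T$ *positive* or *negative* according to the sign of $w(T)$. ■

For a steep pair, define $g(\emptyset)=0$ and

$$g(T)=\begin{cases}1+\min_{u\in T}g(T-u),&T\text{ positive},\\ \max_{u\in T}g(T-u),&T\text{ negative}.\end{cases}\tag{1}$$

This describes a game in which units are deleted until none remain. One player moves at positive sets and the other at negative sets. Each wants to move as seldom as possible, and $g$ counts the moves made at positive sets.

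**Proposition 2:** Let $(\mu,\nu)$ be steep.

(a) $g(T)-g(T-u)\in\{0,1\}$ whenever $u\in T$.

(b) The maximum expected overlap is
$$O^*=\sum_T\mu(T)\,\bigl(|T|-g(T)\bigr)+\sum_T\nu(T)\,g(T).\tag{2}$$

(c) In every optimal solution, with probability one, $g(X-u)=g(X)-1$ for all $u\in X\setminus Y$, and $g(Y-u)=g(Y)$ for all $u\in Y\setminus X$.

**Proof:** (a) Use induction on $|T|$. For distinct $u,v\in T$, both $g(T-u)$ and $g(T-v)$ exceed $g(T-u-v)$ by 0 or 1. The integers $g(T-u)$ therefore differ by at most one, and (1) gives the claim.

(b) We have $2|X\setminus Y|=|X\triangle Y|+|X|-|Y|$. Apply Kantorovich–Rubinstein duality to the distance $|X\triangle Y|$, writing a 1-Lipschitz function as $2\varphi(T)-|T|$. This gives
$$\min E|X\setminus Y|=\max_\varphi\sum_Tw(T)\varphi(T),$$
where $\varphi(\emptyset)=0$ and $0\le\varphi(T)-\varphi(T-u)\le1$.

For each nonempty $T$, choose a parent $\pi(T)=T-u$ attaining the minimum or maximum in (1). This defines a tree rooted at $\emptyset$. Let $F(T)$ be the sum of $w$ over $T$ and its descendants. Descendants are supersets, so steepness gives $F(T)$ the sign of $w(T)$. By telescoping,
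$$\sum_Tw(T)\varphi(T)=\sum_{T\ne\emptyset}F(T)\bigl[\varphi(T)-\varphi(\pi(T))\bigr]\le\sum_{T\text{ positive}}F(T).$$
The function $g$ is admissible by (a) and attains equality by (1). Hence $O^*=E|X|-\sum_T w(T)g(T)$, which is (2).

(c) By (a),
$$|X\setminus Y|\ \ge\ g(X)-g(X\cap Y)\ \ge\ g(X)-g(Y).$$
In an optimal solution the two ends have equal expectations, so both inequalities are equalities almost surely. Thus $g$ falls by one at each step of any chain from $X$ down to $X\cap Y$. It is constant on any chain from $Y$ down to $X\cap Y$. ■

**Example 1:** Let $C=\{u,v\}$. The old design selects one unit from a stratum of 10 containing both. The new design places $u$ and $v$ in separate strata of 20 and selects one unit from each. Then $w(\{u\})=w(\{v\})=21/400$ and $w(C)=-1/400$. The pair is steep, and $g=1$ on all nonempty sets. Formula (2) gives $O^*=39/400$. The first-order inclusion probabilities alone would permit $40/400$. ■

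### 3.2 A Covering Game

We use the following *formula game*. Let $\Phi$ be a formula in conjunctive normal form (CNF) in variables $y_1,\dots,y_m,x_1,\dots,x_m$. Players I and II alternate, with I first. Player I assigns a value to any unassigned $y_i$, and Player II to any unassigned $x_i$. Player I wins if $\Phi$ ends up true. Deciding whether I has a winning strategy is PSPACE-complete (Schaefer 1978; see also Rahman and Watson 2018). We may assume that $m\ge1$ and that no clause is empty.

We adapt the standard graph used to reduce satisfiability to vertex cover (Garey and Johnson 1979). Our graph $G$, with vertex set $V$, contains:

1. a vertex for each of the $4m$ literals;
2. a *heavy* edge between $y_i$ and $\neg y_i$, for each $i$;
3. a leaf attached to $x_i$ and a leaf attached to $\neg x_i$, for each $i$, these two leaves forming a *switch*;
4. for each clause, a clique with one vertex per occurrence of a literal, each occurrence being joined to the vertex of its literal.

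There are no isolated vertices. Put $\kappa=2m+\sum_{\text{clauses}}(\text{length}-1)$. For $A\subseteq V$, let $e(A)$, $b(A)$ and $r(A)$ count the edges, heavy edges and switches lying entirely in $A$.

Two players, Cover and Spoiler, start from $V$ and delete one vertex per move until none remain. When the remaining set is $A$,

$$\text{Cover moves if } e(A)\ge1\text{ and }r(A)\le b(A);\quad\text{otherwise Spoiler moves.}\tag{3}$$

Cover minimizes, and Spoiler maximizes, the number of vertices deleted by Cover. Let $\eta$ be this number under optimal play. The first deletion from a heavy edge or a switch is said to *break* it.

**Lemma 1:** Player I wins the formula game if and only if $\eta\le\kappa$.

**Proof:** Whenever Spoiler breaks switch $i$, we regard $x_i$ as assigned so that the literal with the surviving leaf is true.

*Case 1: Player I has a winning strategy.* Cover maintains an auxiliary play of the formula game. The switches broken by Spoiler supply the moves of II, and I follows the winning strategy. Cover will never delete a vertex of a switch.

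Suppose Cover must move while $r\ge1$. In the auxiliary play, I has assigned $m-r+1$ variables. Since $b\ge r$, at most $m-r$ heavy edges are broken. Some assigned $y_i$ therefore still has its heavy edge, and Cover deletes its true literal.

Once $r=0$, the auxiliary play is complete and satisfies $\Phi$. Let $D$ consist of the $2m$ true literals and, from each clique, all vertices except one true occurrence. Then $|D|=\kappa$. The set $D$ meets every edge except those joining a false $x$-literal to its leaf, and these leaves are gone. Whenever Cover must move, an edge remains, so he can delete a vertex of $D$. His earlier deletions also lie in $D$. Thus $\eta\le\kappa$.

*Case 2: Player II has a winning strategy.* While $r\ge1$, Spoiler breaks a switch at each of his moves. Initially $r=b=m$. By (3), as long as Cover breaks no switch, heavy edges and switches are broken alternately, starting with a heavy edge. Spoiler reads each broken heavy edge as a move of I making the deleted literal true, and replies by II's strategy. If Cover ever breaks a switch, Spoiler thereafter chooses switches arbitrarily.

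Consider the first position with $e=r=0$, and let $D$ be the set deleted by Cover so far. By (3), every move of Spoiler so far has broken a switch. Hence $D$ meets all edges of $G$, except at most one leaf edge per switch. It therefore contains:

- at least one end of each heavy edge;
- at least one of the four vertices $x_i$, $\neg x_i$ and their leaves, for each $i$;
- all but at most one vertex of each clause clique.

Thus $|D|\ge\kappa$. Suppose equality holds, so that each of these bounds is exact. One vertex cannot meet both leaf edges of a switch, so Spoiler broke every switch. The play then followed II's strategy, and some clause is false. Exactness also shows that $D$ contains no false literal and omits one vertex of that clause's clique. The edge from this vertex to its literal misses $D$, a contradiction. Hence $\eta>\kappa$. ■

### 3.3 Construction of the Two Designs

Let $C$ be the set of half-edges of $G$, that is, pairs consisting of an edge and one of its ends. By repeating a clause, we may assume that $M=|C|$ exceeds any given constant. Call a vertex *ordinary* if it is not in a switch.

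We partition $C$ in two ways. An *old class* consists of the two halves of an edge. A *new class* consists of all half-edges at an ordinary vertex, or of the two half-edges at the leaves of a switch. Put $J=2M$, $B=2M^2$ and $K=3M^3$, and give each class $H$ the parameters in Table 1.

**Table 1. Parameters of the classes**

| Class $H$ | Design | $a_H$ | $c_H$ |
|---|---|---|---|
| heavy edge | old | $0$ | $J+B$ |
| other edge | old | $0$ | $J$ |
| switch | new | $-1$ | $B$ |
| ordinary vertex of degree $d$ | new | $K(d-1)-1$ | $2K$ |

For $T\subseteq C$, write $t_H=|T\cap H|$ and define
$$q(T)=\sum_{H\text{ old}}\Bigl[a_Ht_H-c_H\binom{t_H}2\Bigr]-\sum_{H\text{ new}}\Bigl[a_Ht_H-c_H\binom{t_H}2\Bigr].\tag{4}$$
Substitution gives
$$q(T)=|T|-J\,e(T)+B\,[r(T)-b(T)]-K\sum_{v\text{ ordinary}}t_v(d_v-t_v).$$
Here $e$, $b$ and $r$ count the edge, heavy-edge and switch classes contained in $T$. The degree of $v$ is $d_v$, and $t_v$ of its half-edges lie in $T$.

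Let $T_A$ be the set of all half-edges at vertices of $A$. We have $K>M+Bm$, $B>\bigl||T|-Je(T)\bigr|$ and $J>|T|$. Consequently, for nonempty $T$, the integer $q(T)$ is nonzero, and:

(i) if $T$ is not of the form $T_A$, then $q(T)<0$;

(ii) $q(T_A)<0$ exactly when Cover moves at $A$.

The next lemma realizes these signs by SRSWOR designs. Fix a prime $P$ with $M<P\le2M$. Congruences modulo $P$ refer to rationals whose denominators are prime to $P$.

**Lemma 2:** In polynomial time, one can construct two designs with common units $C$, and a number $\delta>0$ with $1/\delta$ polynomial in $M$, having the following properties.

(a) For nonempty $T$, $w(T)$ has the sign of $q(T)$. With $\lambda(T)=\max\{\mu(T),\nu(T)\}>0$,
$$|w(T)|\ge\frac\delta3\lambda(T),\qquad\sum_{T'\supsetneq T}\bigl[\mu(T')+\nu(T')\bigr]\le\frac\delta6\lambda(T).$$
In particular, $(\mu,\nu)$ is steep.

(b) Modulo $P$, we have $\mu(C)\equiv\nu(\emptyset)\equiv1$, and all other values of $\mu$ and $\nu$ are $\equiv0$.

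The proof is in the Appendix.

**Lemma 3:** For these designs, $g(C)=|V|-\eta$.

**Proof:** Let $A(T)$ be the set of vertices all of whose half-edges lie in $T$. We show by induction that $g(T)=g(T_{A(T)})$. If $T\ne T_{A(T)}$, then $T$ is negative by (i), so
$$g(T)=\max_{u\in T}g\bigl(T_{A(T-u)}\bigr)\le g\bigl(T_{A(T)}\bigr)\le g(T).$$
Both inequalities follow from the monotonicity in Proposition 2(a).

If $u$ is a half-edge at $v\in A$, it follows that $g(T_A-u)=g(T_{A-v})$. By (1) and (ii), $g(T_A)$ satisfies the recursion for the number of Spoiler's moves from $A$ under optimal play. Take $A=V$. ■

**Theorem 1:** Consider two stratified SRSWOR designs with arbitrary frames and stratifications.

(a) Computing the exact maximum expected overlap is PSPACE-complete under Turing reductions. So is computing the exact minimum.

(b) If, for either objective, an optimal sequential selection algorithm runs in expected polynomial time on every pair of designs and every old sample, then ZPP = PSPACE.

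**Proof:** By Remark 1, it suffices to treat maximization. By Lemmas 1 and 3, the value $g(C)$ determines the winner of the formula game.

(a) Proposition 1 gives the upper bound. For the designs of Lemma 2, formula (2) gives
$$O^*\equiv M-g(C)\pmod P.$$
Since $0\le M-g(C)<P$, one evaluation of $O^*$ determines $g(C)$.

(b) Let $T$ be positive. Draw an old sample conditional on $X=T$, by completing each stratum with an SRSWOR of its units outside $C$. Then run the algorithm. By Lemma 2(a),
$$\Pr(Y\supseteq T\mid X=T)\le\frac{\sum_{T'\supseteq T}\nu(T')}{\mu(T)}\le1-\frac\delta6.$$
After at most $6/\delta$ trials on average, we obtain some $u\in T\setminus Y$. Proposition 2(c) guarantees that $g(T-u)=g(T)-1$.

If $T$ is negative, run the algorithm with the designs interchanged. The same argument yields $u\in T$ with $g(T-u)=g(T)$. The sign of $T$ is computable from (4). Starting at $C$ and making $M$ such deletions, we obtain $g(C)$ without error in expected polynomial time. ■

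**Remark 2:** Theorem 1 holds even when the frames coincide. Add to each design a take-all stratum containing the units missing from its frame. This changes the expected overlap by a known constant. Reclassification with new sample sizes is thus enough to cause the hardness.

## 4. MINIMIZING THE EXPECTED OVERLAP OF SEVERAL SURVEYS

### 4.1 Formulas with Three Uniform Marginals

**Definition 2:** A CNF formula with three disjoint lists of variables is *uniformly satisfiable* if some probability distribution on its satisfying assignments makes each list a vector of independent fair bits. Dependence between the lists is unrestricted. ■

**Lemma 4:** Uniform satisfiability is EXP-hard under polynomial-time many-one reductions, even with at most three literals per clause.

The proof is in the Appendix. Given such a formula $\Psi$ with lists $W_1,W_2,W_3$, we transform it in two steps.

*Step 1.* Following Tovey (1984), replace each variable that occurs more than once by one copy per occurrence. Force the copies to agree by a cycle of implications. For a listed variable, keep one copy in its list. In the resulting formula $\Psi'$, each variable lies in at most one original clause and two implications.

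*Step 2.* Replace each unlisted variable $v$ by the sum $\alpha_v\oplus\beta_v$ modulo 2 of two new bits. Expand each clause into one clause for each assignment of its bits that falsifies it. Call the result $\Psi''$. Its bits form three *families*:
$$I_1=W_1\cup\{\alpha_v\}_v,\qquad I_2=W_2\cup\{\beta_v\}_v,\qquad I_3=W_3.$$

Clauses of $\Psi''$ have at most six literals. Each literal occurs at most $4+2+2=8$ times.

If $\Psi$ is uniformly satisfiable, then so is $\Psi''$ with lists $I_1,I_2,I_3$. This is the one-time pad: draw the $\alpha_v$ as fair bits, independent of each other and of the assignment, and put $\beta_v=v\oplus\alpha_v$. Each of the vectors $\alpha$ and $\beta$ is then uniform and independent of the assignment. The converse follows by putting $v=\alpha_v\oplus\beta_v$.

### 4.2 Construction of 151 Designs

The population is a disjoint union of *cells* of six units. Each cell has a *capacity* $\theta\in\{0,\dots,5\}$. One survey, the *filler*, has every cell as a stratum and selects $6-\theta$ units from it.

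Every other stratum is a *coin*. It consists of two cells and has sample size one. We call these cells the two *sides* of the coin, and write them $a^+$ and $a^-$ for a coin $a$. The value of the coin is $a=\pm1$, according to the side containing the selected unit.

The *load* $L$ of a cell is the number of coins selecting a unit in it. Its six units receive $6-\theta+L$ selections, so

$$\text{the cell contributes at least }(L-\theta)_+\text{ to the overlap.}\tag{5}$$

**Stations.** A coin has only two sides, whereas a bit may occur in 16 clauses. We therefore force several coins to agree. Each bit of $\Psi''$ receives its own coins $z_0,\dots,z_7$ and seven *stations*. Station $j$ has two further coins $p_j,q_j$, and twelve coins $a_i,b_i,c_i$ of its own, for $i=1,\dots,4$. It has the ten cells in Table 2.

**Table 2. Cells of station $j$**

| Sides that are this cell | $\theta$ | Meaning of $L=\theta$ |
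|---|---|---|
| $a_1^+,\dots,a_4^+,\ z_{j-1}^-,\ p_j^-$ | 3 | $\sum_i a_i=z_{j-1}+p_j$ |
| $a_i^-,\ b_i^+$ (four cells) | 1 | $a_i=b_i$ |
| $b_i^-,\ c_i^+$ (four cells) | 1 | $b_i=c_i$ |
| $c_1^-,\dots,c_4^-,\ z_j^+,\ q_j^+$ | 3 | $\sum_i c_i=z_j+q_j$ |

**Clauses.** Each bit has sixteen sides left, which we call *ports*. The plus ports are $z_0^+,p_1^+,\dots,p_7^+$, and the minus ports are $z_7^-,q_1^-,\dots,q_7^-$. Number each list from 0 to 7. The value $+1$ represents "true".

A clause with $\ell$ literals receives a cell of capacity $\ell-1$. This cell serves as a minus port of each bit occurring positively in the clause, and as a plus port of each bit occurring negatively.

The bipartite graph of literals and clauses has maximum degree at most 8. By König's edge-colouring theorem, we can choose the port numbers in polynomial time so that no port is used twice and the numbers within each clause are distinct. Each unused port is a separate cell of capacity 1.

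**Surveys.** Each of the three families receives 50 surveys.

1. For each of the 22 names $z_0,\dots,z_7,p_1,\dots,p_7,q_1,\dots,q_7$, one survey contains the coin of that name from every bit in the family.
2. For each of the 28 pairs $(j,i)$, one survey contains the coins $a_i,b_{i+1},c_{i+2}$ of station $j$ from every bit in the family. Subscripts are taken modulo 4.

Including the filler, there are 151 surveys. The strata of each survey are disjoint. Within one bit this follows from Table 2. Coins of different bits meet only in clause cells, where their names differ. The population size is linear in the size of $\Psi$.

**Proposition 3:** (a) If $\Psi$ is uniformly satisfiable, these surveys have a coordination with zero overlap.

(b) Consider any coordination, with expected overlap $\varepsilon$, and give each bit the value of its coin $z_0$. Then each family is uniformly distributed, and the expected number of false clauses of $\Psi''$ is at most $320\varepsilon$.

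**Proof:** (a) Draw a satisfying assignment of $\Psi''$ with each family uniform. For a bit with value $\xi=\pm1$, set all its coins $z_j,p_j,q_j$ equal to $\xi$. Independently in each station, choose one of the four indices uniformly. Set $a_i=b_i=c_i=-\xi$ at that index, and $a_i=b_i=c_i=\xi$ at the other three.

Then $\sum_i a_i=2\xi$, so all equations in Table 2 hold. The load of a clause cell is its number of false literals. Hence no load exceeds its capacity.

As $\xi$ is fair, $(a_1,\dots,a_4)$ is uniform on the eight sign vectors with product $-1$. Any three coordinates are therefore independent and fair. Since bits in one family are independent, the coins of each survey are independent and fair.

It remains to select the units. Order each cell uniformly at random, independently of everything else. Give the first $6-\theta$ units to the filler, and the following units, one each, to the coins that chose the cell. The samples are disjoint. Given the coin values, the selections of any one survey are uniform within their cells and independent between cells. Every survey thus has its prescribed design.

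(b) The coins $z_0$ of a family are the strata of one survey, which proves the first assertion.

Call a station cell *faulty* if $L\ne\theta$, and a clause cell faulty if $L>\theta$. A station cell is a side of $2\theta$ fair coins, so $EL=\theta$ and
$$\Pr(L\ne\theta)\le E|L-\theta|=2E(L-\theta)_+.$$
For a clause cell, $\Pr(L>\theta)\le E(L-\theta)_+$. By (5), the expected number of faulty cells is at most $2\varepsilon$.

Fix a station $j$, and let $f$ be the probability that it has a faulty cell. For $i\ne i'$, some survey contains one of $a_i,b_i,c_i$ and one of $a_{i'},b_{i'},c_{i'}$. The product of these two coins has mean zero, and it equals $a_ia_{i'}$ when no cell is faulty. Thus $|E\,a_ia_{i'}|\le2f$. With $\Sigma=a_1+\dots+a_4$, we get
$$E\,\Sigma^2\ge4-24f.$$

When no cell is faulty, $\Sigma=z_{j-1}+p_j=z_j+q_j\in\{0,\pm2\}$. Say that the station *works* if no cell is faulty and $\Sigma\ne0$. In that event $z_{j-1}=p_j=z_j=q_j$. Since $E\,\Sigma^2\le4\Pr(\text{works})+16f$, the station fails to work with probability at most $10f$.

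If all seven stations of a bit work, all its port coins equal $z_0$. A false clause therefore has a faulty cell or contains a bit with a station that does not work. Each bit occurs in at most 16 clauses. The expected number of false clauses is thus at most $16\cdot10\cdot2\varepsilon$. ■

**Theorem 2:** Fix $k\ge151$, and consider $k$ stratified SRSWOR designs with arbitrary frames and stratifications in a population of $N$ units.

(a) Deciding whether (TP) has a solution with zero overlap is EXP-complete under polynomial-time many-one reductions.

(b) For some $\alpha>0$, no deterministic algorithm decides this question in time $O(2^{N^\alpha})$.

(c) For some $c>0$, it is NP-hard to distinguish instances with minimum expected overlap zero from instances with minimum at least $cN$.

**Proof:** It suffices to prove hardness for $k=151$, since each further survey can be given a unit of its own.

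(a) Proposition 1 gives membership in EXP. By Proposition 3, zero overlap is attainable exactly when $\Psi$ is uniformly satisfiable. Apply Lemma 4.

(b) By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^n)$ on inputs of length $n$. Part (a) reduces it to instances with $N=O(n^d)$, for some constant $d$. Take $\alpha=1/(2d)$.

(c) We use the following form of the PCP theorem (Feige 1998). For some $\gamma>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses, even when each variable occurs five times.

Let $\Psi$ be such a formula with $m$ clauses, and let each list $W_j$ consist of one new, unused variable. Our construction has $N=O(m)$. If $\Psi$ is satisfiable, the minimum overlap is zero.

Conversely, a coordination with expected overlap $\varepsilon$ yields an assignment falsifying at most $320\varepsilon$ clauses of $\Psi''$. The corresponding assignment of $\Psi'$ falsifies the same number. Give each variable of $\Psi$ the value of its first copy. A false clause of $\Psi$ is either false in $\Psi'$ or contains a variable whose cycle has a false implication. At most $5\cdot320\varepsilon$ clauses of $\Psi$ are therefore false. In the second case of the PCP theorem, this forces $\varepsilon\ge\gamma m/1600$. ■

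## 5. COMPARISON WITH OTHER RESULTS

Table 3 places the theorems beside the result of Mach, Reiss and Şchiopu-Kratina (2005). The last step of Proposition 3(a), which chooses counts first and units afterwards, follows their two-stage selection.

**Table 3. Coordination preserving entire stratified SRSWOR designs**

| Setting | Task | Complexity |
|---|---|---|
| Two surveys, common strata, births and deaths | exact optimum | polynomial (NWCR) |
| Two surveys, arbitrary strata | exact optimum | PSPACE-complete |
| Fixed $k\ge151$, arbitrary strata | zero overlap or not | EXP-complete |
| Fixed $k\ge151$, arbitrary strata | zero or at least $cN$ | NP-hard |

Preserving the entire design matters. If only first-order inclusion probabilities and stratum sample sizes are prescribed, Ernst and Paben (2002) attain the optimum for two differently stratified surveys, selected simultaneously, by controlled selection. Methods based on permanent random numbers, such as that of Rivière (2001), handle many stratifications efficiently. Theorem 2(c) shows that, unless NP has randomized polynomial-time algorithms, no efficient design-preserving method comes within a constant factor of the minimum overlap on all instances.

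We know of no earlier hardness theorem for these designs. The closest results concern other transportation problems. Taşkesen, Shafieezadeh-Abadeh, Kuhn and Natarajan (2022) prove #P-hardness for transport from the uniform law on a cube to a two-point law. Their problem has a pseudo-polynomial approximation algorithm, and their reduction uses large numbers. Altschuler and Boix-Adserà (2021) prove NP-hardness for several costs when the number of marginals grows. De Loera and Onn (2006) show that explicitly listed three-way transportation problems can represent arbitrary bounded linear programs, and Lemma 4 is in that spirit. In Theorems 1 and 2 the number of marginals is fixed, the cost is the plain overlap, and only strata and sample sizes are chosen.

Our results concern the worst case. Theorem 1 uses exact optimality, and its part (b) uses old samples of very small probability. It does not exclude good approximations for two surveys. We have not tried to minimize the number 151. For $3\le k\le150$, exact optimization is PSPACE-hard and solvable in exponential time, and we leave its precise complexity open.

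## APPENDIX

### Proof of Proposition 1

Part (b) holds because (TP) is a linear program of size $2^{O(N)}$. For (a), Remark 1 lets us consider only the maximum.

Form a complete bipartite graph with $|S_2|$ copies of each old sample on one side and $|S_1|$ copies of each new sample on the other. Weight each edge by the overlap. By Birkhoff's theorem, $|S_1||S_2|\,O^*$ is the maximum weight of a matching. By Egerváry's theorem, this equals the minimum of $\sum_v y_v$ over nonnegative integers with $y_u+y_v\ge o(u,v)$ on every edge.

We remove the weights by a version of the unfolding of Kao, Lam, Sung and Ting (2001). Replace each vertex $u$ by $u_1,\dots,u_N$, and join $u_i$ to $v_j$ when $i+j\le o(u,v)+1$. The neighbourhoods of $u_1,u_2,\dots$ decrease, so a minimum vertex cover consists of initial segments. Segments of lengths $y_u$ form a cover exactly when all the inequalities $y_u+y_v\ge o(u,v)$ hold. By König's theorem, the required weight is the matching number of the new graph.

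This number can be found by perfect matching tests, after adding vertices adjacent to the whole opposite side. Fenner, Gurjar and Thierauf (2016, Theorem 3.1) show that bipartite perfect matching on $n$ vertices has uniform circuits of quasi-polynomial size and depth $O(\log^2n)$. Depth-first evaluation of these circuits uses space polynomial in $\log n$. Here $n=2^{O(N)}$, and each adjacency can be recomputed in polynomial space when needed. ■

### Proof of Lemma 2

Put $Q=6M^4$ and $\delta=Q^{-6}$. The numbers $M$, $P$, $|a_H|$ and $c_H$ are all at most $Q$, and $c_H\ge1$. All implied constants below are absolute, and $M$ is large.

Consider a class with $d$ units and parameters $a,c$. Choose an integer $n$ within $P$ of $1/(\delta c)$. Then choose an integer $R$ within $P$ of $n(1-\delta a)/\delta^2$. Make these choices so that, modulo $P$,
$$(n,R)\equiv(-1,0)\ \text{ for an old class},\qquad(n,R)\equiv(0,-1)\ \text{ for a new class}.$$
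Enlarge the class to a stratum of size $n+R$, using units that lie in no other stratum. Let its sample size be $n$. Both $n$ and $R$ exceed $d$. There are at most $2M$ strata, each of size $O(Q^{18})$, so the construction takes polynomial time.

The probability that the sample meets the class in a specified set of $t$ units is
$$p(t)=\frac{(n)_t\,(R)_{d-t}}{(n+R)_d},\tag{6}$$
where $(n)_t=n(n-1)\cdots(n-t+1)$. The values $\mu(T)$ and $\nu(T)$ are products of these probabilities over the old and new classes, respectively.

(a) For $0\le t<d$, our choices give
$$\frac1n=\delta c+O(Q^3\delta^2),\qquad R-d+t+1=\frac n{\delta^2}\bigl(1-\delta a+O(Q\delta^2)\bigr).$$
Therefore
$$\log\frac{p(t+1)}{p(t)}=\log\frac{n-t}{R-d+t+1}=\log\delta^2+\delta(a-ct)+O(Q^4\delta^2).\tag{7}$$
In particular, each ratio is at most $2\delta^2$. For every $T$ it follows that
$$\sum_{T'\supsetneq T}\mu(T')\le\bigl[(1+2\delta^2)^M-1\bigr]\mu(T)=O(Q\delta^2)\,\mu(T),$$
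and likewise for $\nu$. This proves the second inequality in (a). Taking $T=\emptyset$ shows that $\log\mu(\emptyset)$ and $\log\nu(\emptyset)$ are $O(Q\delta^2)$.

Now add the units of $T$ one at a time and sum (7) for each design. The terms $|T|\log\delta^2$ cancel, and (4) gives
$$\log\frac{\mu(T)}{\nu(T)}=\delta q(T)+O(Q^5\delta^2)=\delta\bigl[q(T)+O(1/Q)\bigr].$$
For nonempty $T$, $q(T)$ is a nonzero integer. The logarithm thus has the sign of $q(T)$ and absolute value at least $\delta/2$. Hence $|w(T)|\ge(1-e^{-\delta/2})\lambda(T)\ge\delta\lambda(T)/3$.

(b) The denominator of (6) is congruent to $(-1)^dd!$, which is nonzero modulo $P$ because $d<P$. For an old class, the numerator contains the factor $R\equiv0$ unless $t=d$, and $p(d)\equiv1$. For a new class, it contains $n\equiv0$ unless $t=0$, and $p(0)\equiv1$. Multiply over the classes. ■

### Proof of Lemma 4

Every language in EXP is decided by an alternating Turing machine using polynomial space (Chandra, Kozen and Stockmeyer 1981). We express acceptance through balance equations for visit probabilities, as in the linear programs for Markov decision processes; compare Littman (1997).

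Fix an input. Encode configurations by bit strings of a common polynomial length, treating invalid strings as rejecting. Let $\omega_0$ be the initial configuration. We may assume that each nonhalting configuration $\omega$ has two successors $\omega^0,\omega^1$, and that all computation paths from $\omega_0$ are finite.

For $\xi\in\{0,1\}$, say that $\omega'$ *follows* $(\omega,\xi)$ in these cases:

- $\omega$ is existential and $\omega'\in\{\omega^0,\omega^1\}$;
- $\omega$ is universal and $\omega'=\omega^\xi$;
- $\omega$ is accepting and $\omega'=\omega_0$.

Let $\Omega$ be the set of all pairs $(\omega,\xi)$. Define $\mathcal R\subseteq\Omega^3$ to consist of two disjoint types of triples:

(A) $\bigl((\omega,\xi),(\omega,\xi),(\omega,\xi)\bigr)$, where $\omega\ne\omega_0$;

(B) $\bigl((\omega,\xi),(\omega,1-\xi),(\omega',\xi')\bigr)$, where $\omega'$ follows $(\omega,\xi)$ and $\xi'$ is arbitrary.

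We claim that the machine accepts exactly when $\mathcal R$ carries nonnegative weights whose three marginals all equal 1 at every point of $\Omega$.

Suppose such weights exist. Type (A) contributes equally to the three marginals, so the triples of type (B) have a common marginal $\rho$. Comparing their first two coordinates gives $\rho(\omega,0)=\rho(\omega,1)$. Also $\rho(\omega_0,0)=1$.

Let $Z=\{\omega:\rho(\omega,0)>0\}$. For each $\omega\in Z$ and each $\xi$, some member of $Z$ follows $(\omega,\xi)$. Thus $Z$ contains $\omega_0$ and no rejecting configuration. It contains both successors of each universal member, and a successor of each existential member. The existential player can remain in $Z$ until the computation halts, so the machine accepts.

Conversely, suppose the machine accepts. Fix a winning successor at each winning existential configuration. Run the machine once from $\omega_0$, choosing universal successors by fair coin tosses. Let $v(\omega)\le1$ be the probability of visiting $\omega$.

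For $v(\omega)>0$, let $\sigma(\omega,\xi)$ be the configuration following $(\omega,\xi)$ under this strategy. No run repeats a configuration, and every run accepts. Therefore
$$v(\omega')=\sum_{(\omega,\xi):\ \sigma(\omega,\xi)=\omega'}\frac{v(\omega)}2\qquad\text{for every }\omega',\text{ including }\omega_0.$$
Give weight $v(\omega)/2$ to each triple of type (B) with $\omega'=\sigma(\omega,\xi)$. All three marginals of these weights equal $v(\omega)$ at $(\omega,\xi)$. Give the triples of type (A) weight $1-v(\omega)$. Since $v(\omega_0)=1$, the claim follows.

Finally, membership in $\mathcal R$ is decided by a circuit constructible in polynomial time. Introduce a variable for each gate, with clauses of at most three literals enforcing the gates and a true output. Let $W_1,W_2,W_3$ be the input bits of the three coordinates. Satisfying assignments correspond exactly to triples in $\mathcal R$. After normalizing the weights, the formula is uniformly satisfiable exactly when the machine accepts. ■
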